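# Blending MPC & Value Estimates Optimally Without Knowing Their Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-predictive control (MPC) with a learned value function draws on two imperfect sources of information. Bhardwaj, Choudhury and Boots (2021) bounded its loss in terms of the model error, the value error and the horizon $H$. Their model term grows with $H$, and the best $H$ depends on errors that the user does not know. We give a controller that is told neither error and still attains the smallest worst-case loss possible for a depth-$H$ controller that is told both. The leading constant is exactly one, and the leading term does not grow with $H$. For costs in $[0,1]$, discount $\gamma$ and a known bound $K$ on the range of the optimal value function, the only overhead is an additive $\tilde O(\sqrt{K/(1-\gamma)})$. This overhead is independent of the horizon and of the numbers of states and actions. We prove that it is optimal up to logarithms, and that every preset schedule of horizons or blending weights has overhead of order $1/(1-\gamma)$.

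## 1 Introduction

A controller with an approximate simulator and a learned Q-function must decide how far to trust each. Long rollouts reduce the influence of value errors but expose the controller to model bias.

Bhardwaj et al. (2021, Theorem 3.1) quantified this trade-off for the $H$-step greedy policy, extending the exact-model bounds of Sun et al. (2018) and Lowrey et al. (2019). Sikchi et al. (2021) proved a bound of the same form. Sharper results address one side of the trade-off at a time. Lobel and Parr (2024) give a tight simulation lemma without a value estimate. Non-stationary policies (Scherrer and Lesner, 2012) and anchoring (Lee and Ryu, 2023) improve the guarantees of value iteration. Moldenhauer et al. (2026) obtain horizon-uniform bounds under model mismatch in the different setting of nonlinear stabilization.

A second difficulty is that the errors are unknown. Bhardwaj et al. therefore blend horizons with a weight $\lambda$ that follows a hand-chosen schedule, while Buckman et al. (2018) weight horizons by ensemble variance. Neither rule comes with an optimality guarantee. We ask how much performance a controller must give up because it does not know its errors.

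We show that, to leading order, it gives up none. Our controller, *Audited MPQ*, guesses the errors, plans with the guess, and tests the resulting predictions along its single trajectory. Testing candidate guarantees is a known approach to model selection (Azar et al., 2013; Pacchiano et al., 2020), but its general bounds are polynomial in the number of candidates. The new ingredient is a planner whose failures indicate *which parameter to change and in which direction*. This permits binary search over the errors.

Our contributions are:

**1.** A controller that attains the minimax loss at all error levels simultaneously, up to an additive $\tilde O(\sqrt{K/(1-\gamma)})$.

**2.** Lower bounds showing that the leading term is exact and the additive term is optimal up to logarithms.

**3.** A proof that preset schedules cannot give such a guarantee.

## 2 Preliminaries

### 2.1 Reinforcement Learning

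Let $\mathcal M=(\mathcal S,\mathcal A,c,P,\gamma)$ be a finite MDP with $\gamma\in(0,1)$ and deterministic costs, and put $N=1/(1-\gamma)$. Its optimal value functions are $V^*$ and $Q^*$. We assume
$$c\in[c_{\min},c_{\max}]\subseteq[0,1],\qquad V^*\in[V_{\min},V_{\max}]\subseteq[Nc_{\min},Nc_{\max}].$$
Write $C=c_{\max}-c_{\min}$, $D=V_{\max}-V_{\min}$ and $(PU)(s,a)=\sum_{s'}P(s'|s,a)U(s')$.

The loss of a possibly history-dependent policy is $\mathrm{Loss}(\pi)=\max_s\,(V^\pi(s)-V^*(s))$. By telescoping,
$$V^\pi(s_0)-V^*(s_0)=\mathbb E\sum_{t\ge0}\gamma^t\big(Q^*(s_t,a_t)-V^*(s_t)\big).\tag{1}$$

### 2.2 Model-Predictive Control

An *instance* consists of $\mathcal M$, a model $(\hat c,\hat P)$ and a fixed estimate $\hat Q$ such that, for all $(s,a)$,
$$\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\alpha,\qquad|\hat c(s,a)-c(s,a)|\le\eta,\qquad|\hat Q(s,a)-Q^*(s,a)|\le\epsilon .$$
Here $\alpha\in[0,2]$. We call $(\alpha,\eta,\epsilon,c_{\min},c_{\max},V_{\min},V_{\max})$ a *profile* of the instance.

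Fix $H\ge1$. At each visited state, a *depth-$H$ controller* may read the model at all states reachable under $\hat P$ in at most $H-1$ steps, and $\hat Q$ at all states reachable in at most $H$ steps. It observes its real costs and transitions, and it may randomize and remember everything. It cannot reset the system.

A controller is *preset* if its action distribution depends only on the time, the current state and $(\hat c,\hat P,\hat Q)$. Planning with any predetermined schedule of horizons or blending weights is preset.

For $\eta=\alpha$, Theorem 3.1 of Bhardwaj et al. bounds the loss of the $H$-step greedy policy by
$$E_H=\frac{\alpha H\big[(\gamma-\gamma^H)NC+\gamma^HD\big]}{1-\gamma^H}+2\alpha N+\frac{2\gamma^H\epsilon}{1-\gamma^H}.\tag{2}$$
Their proof executes each $H$-step plan in full.

## 3 Optimal Performance with Unknown Errors

### 3.1 The Benchmark

We first define the loss that an informed controller can guarantee. Given a profile, put
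$$\beta=\min(\alpha,1),\quad\rho=\gamma(1-\beta),\quad S_k=\sum_{i=0}^{k-1}\rho^i,\quad\theta=\frac{\rho^H}{S_{H+1}},\quad B=Nc_{\max}-V_{\min}.$$
For $x\ge0$, let $d(x)=2\eta+\gamma\beta x$ and
$$R(x)=\min\Big\{2\epsilon,\ \ (1-\theta)d(x)+2\theta\epsilon,\ \ d(x)+\frac{\rho^Hx}{S_H}\Big\}.\tag{3}$$
The benchmark is
$$\Lambda_H=\max\big\{y\in[0,B]:\ y\le N\,R(\min\{D,B-y\})\big\}.$$
It is nonincreasing in $H$ and nondecreasing in $\eta$ and $\epsilon$. With the one-step model error $\delta=\eta+\gamma\alpha D/2$, it satisfies
$$\Lambda_H\le\frac{2}{1-\gamma}\min\{\epsilon,\ (1-\theta)\delta+\theta\epsilon\},\qquad\theta\le\frac{\gamma^H(1-\gamma)}{1-\gamma^{H+1}}\le\frac1{H+1}.\tag{4}$$

### 3.2 Attaining the Benchmark

**Theorem 3.1** (Proof in Appendix A.3). *There is an absolute constant $c_1$ with the following property. Let $1\le K\le N$. Audited MPQ is a depth-$H$ controller whose only parameters are $\gamma,H,K$. On every instance, and for every profile of that instance with $D\le K$,*
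$$\mathrm{Loss}\ \le\ \Lambda_H+c_1\sqrt{KN}\,\log^{5/2}(2N).$$

The theorem applies to the tightest profile of the instance, although the controller is never given it. Neither term can be substantially improved.

**Theorem 3.2** (Proofs in Appendices A.2, A.4 and A.5). *Fix $\gamma$, $H$ and $1\le K\le N$.*

*(a) For every profile, the minimax loss of depth-$H$ controllers that are told the profile is exactly $\Lambda_H$.*

*(b) For every controller that is not told the profile, there is a two-state, two-action instance, with a profile satisfying $D\le K$, on which $\mathrm{Loss}\ge\Lambda_H+\gamma\sqrt{KN}/576$.*

*(c) For preset controllers, (b) holds with $\mathrm{Loss}\ge\Lambda_H+\gamma N/384$.*

For $\gamma\ge1/2$, the price of not knowing the errors is therefore $\tilde\Theta(\sqrt{K/(1-\gamma)})$.

## 4 The Audited MPQ Algorithm

**Planning with a guess.** For $U:\mathcal S\to[-K,0]$ and $\tau\in[0,1]$, define
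$$(\hat P_\tau U)(s,a)=\max\Big\{\sum_{s'}\nu(s')U(s'):\ 0\le\nu\le\hat P(\cdot|s,a),\ \sum_{s'}\nu(s')=1-\tau\Big\}.$$
This discards the most favorable fraction $\tau$ of predicted outcomes. It is a total-variation robust backup (Iyengar, 2005).

A *guess* $p=(e,\tau,z,g)$ consists of a cost error, a transition error, an offset for $\hat Q$ and a per-step cost budget. Starting from $Q_0=\hat Q-z$, compute
$$U_k(s)=\operatorname{clip}_{[-K,0]}\min_aQ_k(s,a),\qquad Q_{k+1}=\min\big\{\hat Q-z,\ \ \hat c+e-g+\gamma\hat P_\tau U_k\big\}.\tag{5}$$
The policy $\pi_p$ minimizes $Q_H(s,\cdot)$ with fixed tie-breaking. It uses only depth-$H$ information. As in the MPQ($\lambda$) algorithm of Bhardwaj et al., $\hat Q$ enters at every depth, here through a minimum in place of an average. Restricting the range of the iterates follows Fruit et al. (2018).

**Classifying steps.** A state $s$, with $a=\pi_p(s)$, has the first of the following types that applies.

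| Type | Condition |
|---|---|
| cost | $c(s,a)>\hat c(s,a)+e$ |
| cap | $Q_H(s,a)>0$ |
| value | $Q_H(s,a)=\hat Q(s,a)-z$ |
| model | otherwise |

The controller knows the type once it has paid the cost.

**Constants.** Let $h=1/\lceil4N^2\rceil$, $G=h\mathbb Z\cap[0,1]$ and $G'=h\mathbb Z\cap[-N,N+1]$. Put
$$\ell=\lceil\log_2(|G'|+1)\rceil,\qquad n=\Big\lceil\sqrt{N/(K\ell^5)}\Big\rceil,\qquad\Gamma=4\ell^3n^2N,\qquad b_i=\frac{i}{12Kn}\quad(1\le i\le n).$$

**Auditing a guess.** The routine $\mathrm{Epoch}(p)$ runs $\pi_p$ from the current state and tests it by betting (Ville, 1939; Waudby-Smith and Ramdas, 2024). It keeps one *wealth*, initially $1$, for each type and each $i\le n$. After each transition it computes
$$Y_t=-U_H(s_t),\qquad X_t=c_t-g+Y_t-\gamma Y_{t+1}.$$
For each $i$, it multiplies the $i$-th wealth of the type of $s_t$ by
$$1+(b_i+8b_i^2Y_t)X_t.\tag{6}$$
When some wealth reaches $\Gamma$, the epoch ends and returns that type as its *alarm*. An epoch may last forever.

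**Algorithm 1: Audited MPQ**

```
clip ĉ to [0,1] and Q̂ to [0,N]
for g = 0, 1/n, ..., (n-1)/n:
  I_e ← G
  while I_e is nonempty:
    e ← median(I_e);  I_τ ← G;  alarm ← none
    while I_τ is nonempty and alarm ≠ cost:
      τ ← median(I_τ);  I_z ← G';  alarm ← none
      while I_z is nonempty and alarm ∉ {cost, model}:
        z ← median(I_z);  alarm ← Epoch(e, τ, z, g)
        if alarm = cap:    delete all points ≤ z from I_z
        if alarm = value:  delete all points ≥ z from I_z
      if alarm = model:      delete all points ≤ τ from I_τ
      else if alarm ≠ cost:  delete all points ≥ τ from I_τ
    if alarm = cost:  delete all points ≤ e from I_e
    else:             delete all points ≥ e from I_e
act arbitrarily from then on
```

Here "median" means a middle element. Each binary search makes at most $\ell$ probes, so each budget uses at most $\ell^3$ epochs.

## 5 Comparison with Earlier Guarantees

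In this section $\eta=\alpha$, as in (2).

**O1. The leading term never exceeds the earlier bound.** Since $NC\ge D$, the first term of (2) is at least $\gamma\alpha DH/(1-\gamma^H)\ge\gamma\alpha DN$. By (4),
$$\Lambda_H\le\gamma\alpha DN+2\alpha N+\frac{2\gamma^H\epsilon}{1-\gamma^{H+1}}\le E_H .$$
When $\alpha C>0$, $E_H$ diverges as $H\to\infty$, whereas $\Lambda_H$ is nonincreasing.

**O2. The rate improves even on the best tuning of (2).** Take $C=D=K=1$ and $\epsilon=1/2$, and let $\gamma\to1$. For every $H$,
$$E_H/N\to\alpha H+2\alpha+1/H\ge2\sqrt\alpha .$$
For every $H\ge1/\alpha$, Theorem 3.1 gives $\limsup\mathrm{Loss}/N\le4\alpha$.

**O3. An accurate value estimate protects against any model.** The loss is at most $2\epsilon N+\tilde O(\sqrt{KN})$ for every $\alpha$. The first term is the classical guarantee for acting greedily on $\hat Q$ (Singh and Yee, 1994). By contrast, $E_H\ge2\alpha N$ even when $\epsilon=0$.

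## 6 Conclusion

Feedback from one trajectory suffices to combine a model and a value estimate as well, to leading order, as if their errors were known.

The additive term has large constants. It can exceed (2) when the errors are very small, when $N$ is moderate, or when $K$ is comparable to $N$. It disappears if the profile is known. Our analysis also holds $\hat Q$ fixed and assumes that (5) is solved exactly. Removing the logarithms, adapting to $K$ and allowing sampled backups remain open.

## A Appendix: Proofs

**Notation.** Fix a profile and write
$$\Lambda=\Lambda_H,\qquad r=\Lambda/N,\qquad x=\min\{D,B-\Lambda\},\qquad v=V_{\min}+x,\qquad d=d(x).$$
Then $r\le R(x)$, and by continuity equality holds if $\Lambda<B$. Since $1-\theta=S_H/S_{H+1}$, the second and third entries of (3) give
$$(r-d)S_H\le\rho^H(2\epsilon-r),\qquad(r-d)S_H\le\rho^Hx.\tag{7}$$
Each is an equality when $r$ equals the corresponding entry.

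The *ideal guess* is $p^*=(\eta,\alpha/2,z^*,g^*)$, where
$$z^*=v+r-\epsilon,\qquad g^*=(1-\gamma)v+r=(v+\Lambda)/N\le c_{\max}.$$

If $\Lambda=B$, every policy has loss at most $\Lambda$. In A.1–A.3 we therefore assume $\Lambda<B$, and also $D\le K$.

### A.1 Warm-Up: The Ideal Guess

The operator $\hat P_\tau$ is monotone. If $U'\le U+y$ with $y\ge0$, then $\hat P_\tau U'\le\hat P_\tau U+y$. Removing mass from a feasible $\nu$, or adding mass to it, shows that
$$\hat P_\tau U\le\hat P_{\tau'}U\le\hat P_\tau U+K(\tau'-\tau)\qquad(\tau\le\tau').\tag{8}$$
For any guess we have $Q_1\le Q_0$, so monotonicity gives $Q_{k+1}\le Q_k$ and $U_{k+1}\le U_k$ for all $k$.

The next lemma uses the overlap of distributions, as in Lobel and Parr (2024).

**Lemma A.1.** *Let $U:\mathcal S\to[-K,0]$.*

*(i) If $\tau\ge\alpha/2$, then $PU\le\hat P_\tau U$.*

*(ii) If $U\le V^*-v+u$, then $\hat P_{\alpha/2}U\le PV^*-v+\beta x+(1-\beta)u$.*

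*Proof.* Fix $(s,a)$.

(i) The measure $\min(P,\hat P)$ has mass at least $1-\alpha/2$. Choose $\nu$ below it with mass $1-\tau$. Since $U\le0$, we have $PU\le\nu U\le\hat P_\tau U$.

(ii) Let $\nu\le\hat P$ have mass $1-\alpha/2$. The measure $(\nu-P)_+\le(\hat P-P)_+$ has mass at most $\alpha/2$. Hence there is a measure $\kappa\le\min(\nu,P)$ of mass $1-\beta$. Using $U\le0$ and $V^*-v\ge-x$,
$$\nu U\le\kappa U\le\kappa(V^*-v)+(1-\beta)u\le P(V^*-v)+\beta x+(1-\beta)u.\qquad\square$$

**Lemma A.2.** *For the guess $p^*$, we have $Q_H\le Q^*-v$ and $U_H\le V^*-v$.*

*Proof.* Since $-K\le V^*-v$, a bound $Q_k\le Q^*-v+u$ with $u\ge0$ implies $U_k\le V^*-v+u$.

We have $Q_0\le Q^*-v+2\epsilon-r$. If $r=2\epsilon$, the claim follows from $Q_H\le Q_0$.

Otherwise one inequality in (7) is an equality. Define
$$u_0=\min\{2\epsilon-r,x\}\ge0,\qquad u_{k+1}=d-r+\rho u_k .$$
Then $u_H=(d-r)S_H+\rho^Hu_0=0$. The sequence is monotone because $\rho\ge0$, so $u_k\ge0$ for all $k\le H$.

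The bound on $Q_0$, together with $U_0\le0\le V^*-v+x$, gives $U_0\le V^*-v+u_0$. If $U_k\le V^*-v+u_k$, then Lemma A.1(ii) gives
$$Q_{k+1}\le c+2\eta-g^*+\gamma PV^*-\gamma v+\gamma\beta x+\rho u_k=Q^*-v+u_{k+1}.$$
Induction completes the proof. $\square$

### A.2 What an Alarm Reveals

Call a type *safe* for the guess $p$ if every state $s$ of that type satisfies
$$c(s,a)+\gamma(PU_H)(s,a)\le U_H(s)+g,\qquad a=\pi_p(s).\tag{9}$$
Equivalently, $X_t$ has nonpositive conditional mean at those states.

**Lemma A.3.** *Let $h\ge0$. Suppose $e^\circ,\tau^\circ,z^\circ$ exceed $\eta,\alpha/2,z^*$, respectively, by amounts in $[0,h]$. For any guess $(e,\tau,z,g)$:*

*(i) if $e\ge e^\circ$, the cost type is safe;*

*(ii) if $\tau\ge\tau^\circ$, the model type is safe.*

*Suppose in addition that $g\ge g^*+(K+1)h$, $e\le e^\circ$ and $\tau\le\tau^\circ$. Then:*

*(iii) if $z\le z^\circ$, the value type is safe;*

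*(iv) if $z\ge z^\circ$, the cap type is safe.*

*Proof.* (i) No state has this type.

At states of model or value type we have $Q_H(s,a)\le0$, and hence $U_H(s)\ge Q_H(s,a)$. For (ii) and (iii) it therefore suffices to show $c+\gamma PU_H\le Q_H+g$ at $(s,a)$.

(ii) Here $c\le\hat c+e$, and the second entry in the minimum of (5) is active. By Lemma A.1(i) and $U_H\le U_{H-1}$,
$$c+\gamma PU_H\le\hat c+e+\gamma\hat P_\tau U_{H-1}=Q_H+g.$$

Under the additional assumptions, (8) gives, for every $U:\mathcal S\to[-K,0]$,
$$e-g+\gamma\hat P_\tau U\le\eta-g^*+\gamma\hat P_{\alpha/2}U.$$
Put $y=(z^*-z)_+$. By induction in (5), the iterates for $p$ exceed those for $p^*$ by at most $y$. Lemma A.2 then yields
$$Q_H\le Q^*-v+y,\qquad U_H\le V^*-v+y.\tag{10}$$

(iii) Here $y\le z^\circ-z$. Using $\epsilon-\gamma v=g^*-z^*$,
$$c+\gamma PU_H\le Q^*-\gamma v+y\le\hat Q-z+g^*+(z^\circ-z^*)\le Q_H+g.$$

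(iv) Here $y=0$. At a cap state, (10) gives $0<\min_{a'}Q_H(s,a')\le V^*(s)-v$. Thus $x<D$, which forces $x=B-\Lambda$ and $g^*=c_{\max}$. Since $U_H\le0$ and $U_H(s)=0$, (9) follows. $\square$

**Proof of Theorem 3.2(a), upper bound.** Take $K=N$, and apply Lemma A.3 with $h=0$ and $p=p^*$. All four types are safe, so (9) holds at every state. Iterating it and using Lemma A.2 gives
$$V^{\pi_{p^*}}\le U_H+Ng^*\le V^*+\Lambda.\qquad\square$$

### A.3 Bound on the Performance of Audited MPQ

We first bound the cost of an epoch for an arbitrary guess. The proof telescopes squared values, a familiar device in average-reward regret analysis. The term $8b_i^2Y_t$ in (6) makes this possible even when the guess is wrong. Put $L=\ln(3\Gamma/2)\ge1$.

**Lemma A.4.** *On every trajectory, and for every $i\le n$, the first $m$ steps of an epoch with budget $g\in[0,1]$ satisfy*
$$\sum_tc_t\le\Big(g+\frac in\Big)m+\frac{60LKn}{i}.$$

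*Proof.* Write $b=b_i\le1/(12K)$ and $\tilde b_t=b+8b^2Y_t\in[b,2b]$. Since $|X_t|\le K+1\le2K$, we have $|\tilde b_tX_t|\le1/2$. All wealths are therefore positive and at most $3\Gamma/2$, including after the last step of the epoch.

We have $|Y_t-X_t|=|\gamma Y_{t+1}-(c_t-g)|\le Y_{t+1}+1$. Squaring, and using $2Y_{t+1}+1\le3K$, gives
$$X_t^2\le2Y_tX_t+Y_{t+1}^2-Y_t^2+3K.$$
Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\ln(1+\tilde b_tX_t)\ge\tilde b_tX_t-4b^2X_t^2\ge bX_t-4b^2\big(Y_{t+1}^2-Y_t^2+3K\big).$$
Sum over the $m$ steps. The left side becomes the logarithm of the product of the four wealths with index $i$, which is at most $4L$. Hence
$$\sum_tX_t\le4L/b+4bK^2+12bKm.$$
Since $Y_t-\gamma Y_{t+1}\ge Y_t-Y_{t+1}$, we also have $\sum_t(c_t-g)\le\sum_tX_t+K$. Finally $4bK^2+K\le L/b$, so
$$\sum_tc_t\le(g+12bK)m+5L/b.$$
Substituting $b=i/(12Kn)$ proves the claim. $\square$

**Proof of Theorem 3.1.** Clipping $\hat c$ and $\hat Q$ does not increase their errors. Since $\Lambda_H$ is monotone in $\eta$ and $\epsilon$, we may assume $\eta\le1$ and $\epsilon\le N$. Then $z^*\in[-N,N]$. Round $\eta,\alpha/2,z^*$ up to grid points $e^\circ,\tau^\circ\in G$ and $z^\circ\in G'$. Since $K+1\le2N$ and $n\le2N$, we have $(K+1)h\le1/n$.

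*Step 1: false alarms are rare.* Call an alarm false if its type is safe for the current guess. Condition on the history at the start of an epoch. The type of $s_t$ and the stake $\tilde b_t$ are determined before $s_{t+1}$ is drawn. By (9), each wealth of a safe type is therefore a nonnegative supermartingale starting at $1$.

Ville's inequality states that such a process ever reaches $\Gamma$ with probability at most $1/\Gamma$. There are at most $n\ell^3$ epochs, each with $4n$ wealths. So with probability at least $1-1/N$, no false alarm ever occurs. We work on this event in Steps 2 and 3.

*Step 2: the budget stops rising.* Let $j^*$ be the least integer with $j^*/n\ge g^*+1/n$. Suppose $j^*\le n-1$ and the algorithm reaches the budget $j^*/n$. We apply Lemma A.3 from the innermost search outward.

- Suppose $e\le e^\circ$ and $\tau\le\tau^\circ$. A cap alarm implies $z<z^\circ$, and a value alarm implies $z>z^\circ$. So $z^\circ$ is never deleted, and $I_z$ cannot become empty.
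- Suppose $e\le e^\circ$. A model alarm implies $\tau<\tau^\circ$. By the first item, an empty $I_z$ implies $\tau>\tau^\circ$. So $\tau^\circ$ is never deleted, and $I_\tau$ cannot become empty.
- A cost alarm implies $e<e^\circ$. By the second item, an empty $I_\tau$ implies $e>e^\circ$. So $e^\circ$ is never deleted.

The algorithm therefore never leaves this budget.

*Step 3: total cost.* Apply Lemma A.4 to each epoch with budget $j/n$, choosing $i=j^*+1-j\in\{1,\dots,n\}$. We have $(j^*+1)/n\le g^*+3/n$, and each budget has at most $\ell^3$ epochs. Summing the harmonic series gives, for all $T$,
$$\sum_{t<T}c_t\le(g^*+3/n)T+F,\qquad F=60\ell^3LKn(1+\ln n).\tag{11}$$
If instead $j^*\ge n$, then $g^*+2/n>1$ and (11) is immediate.

*Step 4: discounting.* We use the identity
$$\sum_t\gamma^tc_t=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}\sum_{t<T}c_t.$$
By (11), the discounted cost is at most $Ng^*+3N/n+F$ when no false alarm occurs. The complementary event contributes at most $1$ in expectation. Since $Ng^*=v+\Lambda\le V^*(s_0)+K+\Lambda$,
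$$\mathrm{Loss}\le\Lambda+3N/n+F+K+1.$$
Both $L$ and $1+\ln n$ are $O(\ell)$, and $\ell=O(\log 2N)$. By the choice of $n$, the excess over $\Lambda$ is $O(\sqrt{KN\ell^5}+K\ell^5)$. The excess is also at most $N$, and $\min\{N,K\ell^5\}\le\sqrt{KN\ell^5}$. The theorem follows. $\square$

### A.4 The Leading Term Is Exact

**Proof of Theorem 3.2(a), lower bound.** We use a combination-lock construction in which the benefit of the correct actions lies just beyond the lookahead. We may assume $r>0$.

*Parameters.*

- If $r\le d$, put $(\eta',\beta')=(r/d)(\eta,\beta)$ and $y_0=\dots=y_H=0$.
- If $r>d$, then $\rho>0$ by (7). Put $(\eta',\beta')=(\eta,\beta)$ and $y_j=(r-d)\sum_{i=1}^j\rho^{-i}$.

In both cases $2\eta'\le r$. Using (7) and $r\le2\epsilon$, we also have
$$0=y_0\le\dots\le y_H\le\min\{x,2\epsilon-r\},\qquad r-2\eta'-\gamma\beta'x-\gamma(1-\beta')y_{j+1}=-y_j.\tag{12}$$

*States.* Fix an integer $T\ge2$ and take $|\mathcal A|=T^2$. The states are a sink $\bot$ and all words of length at most $T$ over $\mathcal A\cup\{\#\}$. Each word $w$ has a *key* $k(w)\in\mathcal A$.

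Define the progress of a word by $j(\varnothing)=0$, $j(w\,k(w))=\min\{H,j(w)+1\}$, and $j(wb)=0$ for every other letter $b$. A word is *terminal* if it has length $T$ or progress $H$.

*Dynamics.* Terminal words are absorbing with cost $(1-\gamma)(v-y_{j(w)})$. The sink is absorbing with cost $(1-\gamma)V_{\min}$. The model is exact at these states.

At any other word $w$, action $a$ leads to $wa$ with probability $1-\beta'$, both in the model and in truth. The costs and the remaining probability are as follows.

| | cost | probability of $w\#$ | probability of $\bot$ |
|---|---|---|---|
| model | $g^*-\eta'$ | $\beta'/2$ | $\beta'/2$ |
| truth, $a=k(w)$ | $g^*-2\eta'$ | $0$ | $\beta'$ |
| truth, $a\ne k(w)$ | $g^*$ | $\beta'$ | $0$ |

Set $\hat Q=v+r-\epsilon$ at all words and $\hat Q=V_{\min}$ at $\bot$.

*The profile holds.* The model errors are at most $\eta'\le\eta$ and $\beta'\le\alpha$. All true costs lie in $[(1-\gamma)V_{\min},g^*]\subseteq[c_{\min},c_{\max}]$.

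Consider the function $V(w)=v-y_{j(w)}$, $V(\bot)=v-x$. At a non-terminal word, its Bellman backup is $v+r$ for a non-key action. By (12), it is $v-y_{j(w)}$ for the key. The Bellman equation also holds at the absorbing states. So $V=V^*$, and it lies in $[V_{\min},V_{\max}]$. At words, $Q^*\in[v-y_H,v+r]\subseteq[\hat Q-\epsilon,\hat Q+\epsilon]$.

*The keys are hidden.* Draw the keys independently and uniformly, and start at $\varnothing$. Until a key is played, every visited word has progress $0$. Every word within $H-1$ model steps of such a word has progress below $H$, so it is terminal only if its length is $T$. Hence the readable model, the readable values and the observed costs do not depend on the keys.

Up to the first key action, the interaction can therefore be coupled with a reference process that is independent of the keys. In that process every action behaves as a non-key action. Each reference action equals the current key with probability $1/T^2$. With probability at least $1-1/T$, no key is played in the first $T$ steps.

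Each of those steps contributes $r$ to (1), and all other terms of (1) are nonnegative. Some choice of keys thus gives loss at least $(1-1/T)(1-\gamma^T)\Lambda$. Let $T\to\infty$. $\square$

### A.5 The Additive Term Is Necessary

**Proof of Theorem 3.2(b) and (c).** We use a slowly mixing two-state chain, in the spirit of Jaksch et al. (2010). The states are $\{0,1\}$, the actions are $\{1,2\}$, the cost is $c(s,a)=s$, and $s_0=0$. With probability $1-1/K$ the state is unchanged. Otherwise the next state is drawn from $\mathrm{Bernoulli}(q_a)$.

Put $w=1/(1-\gamma+\gamma/K)\in[K/2,K]$ and $\sigma=\gamma w/K\ge\gamma/2$. Substitution in the Bellman equation gives
$$Q^*(s,a)=ws+\sigma(q_a-q_{\min})+\sigma Nq_{\min},\qquad q_{\min}=\min(q_1,q_2).$$
The range of $V^*$ is thus $w\le K$.

For $0<\zeta\le1/16$ and $\xi=\zeta/(2N)$, consider two MDPs:
$$\text{I}:\ (q_1,q_2)=(\tfrac12,\ \tfrac12+2\zeta),\qquad\text{II}:\ (q_1,q_2)=(\tfrac12+\zeta+\xi,\ \tfrac12+\xi).$$
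In both instances, the controller receives MDP I as its model and $Q^*_{\rm II}$ as its value estimate.

- In instance I, $\alpha=\eta=0$ and $\epsilon=3\sigma\zeta/2$. Since $\theta\le1/2$, (4) gives $\Lambda_H\le3\sigma\zeta N/2$.
- In instance II, $\epsilon=0$, so $\Lambda_H=0$.

In each instance, let $f=(1-\gamma)\sum_t\gamma^t\Pr(a_t=2)$ and $\Delta=\mathrm{Loss}-\Lambda_H$. By (1),
$$\Delta_{\rm I}\ge\sigma\zeta N\big(2f_{\rm I}-\tfrac32\big),\qquad\Delta_{\rm II}\ge\sigma\zeta N(1-f_{\rm II}).$$
If $f_{\rm II}-f_{\rm I}\le1/8$, then $\Delta_{\rm I}+2\Delta_{\rm II}\ge\sigma\zeta N/4$, and hence
$$\max\{\Delta_{\rm I},\Delta_{\rm II}\}\ge\gamma\zeta N/24.\tag{13}$$

(b) Take $\zeta=\sqrt{K/N}/24$. All four Bernoulli parameters lie in $[\frac12,\frac12+2\zeta]$, where $q(1-q)\ge2/9$. We use $\mathrm{KL}(q\|q')\le(q-q')^2/(q'(1-q'))$ and the joint convexity of KL. Together they bound the divergence between corresponding transitions of I and II by $18\zeta^2/K$.

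By the chain rule and Pinsker's inequality, the two values of $\Pr(a_t=2)$ differ by at most $3\zeta\sqrt{t/K}$. Jensen's inequality gives $f_{\rm II}-f_{\rm I}\le3\zeta\sqrt{N/K}=1/8$. Now (13) gives $\gamma\sqrt{KN}/576$.

(c) Take $\zeta=1/16$. In both instances,
$$\Pr(s_{t+1}=1)-(1-1/K)\Pr(s_t=1)\in\tfrac1K\big[\tfrac12,\tfrac12+2\zeta\big].$$
By induction, the two values of $\Pr(s_t=1)$ differ by at most $2\zeta=1/8$. A preset controller has the same action distribution given $(t,s_t)$ in both instances, so $f_{\rm II}-f_{\rm I}\le1/8$. Now (13) gives $\gamma N/384$. $\square$
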